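\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}

\title{Asymptotic Normality of the Normalized Clustering Coefficient\\ via a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Li, Yu and Jing that the normalized clustering coefficient is asymptotically normal under the degree corrected block model (DCBM). We keep their full range of sparsity and their fourth moment condition. The proof rests on one elementary inequality, valid for the numbers of edges, triplets and triangles alike. Applied to a linear function, it shows that edges and triplets are concentrated. Applied to a complex exponential, it shows that the number of triangles is asymptotically normal. No central limit theorem or Poisson approximation theorem is assumed.
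\end{abstract}

\section{Introduction}

Large networks are often compared through the frequencies of small subgraphs. The best known summary of this kind is the clustering coefficient, the proportion of triplets that close into triangles. Its value reflects density and degree heterogeneity as well as community structure. To remove the first two effects, Li, Yu and Jing \cite{lyj} introduced the normalized clustering coefficient
$$\hat\rho=\frac{\hat T\hat E^3}{\hat V^3},$$
where $\hat E$, $\hat V$ and $\hat T$ are the frequencies of edges, triplets and triangles. Their main theorem gives its normal limit under the DCBM.

However, the complete proof is spread over three papers. In \cite{lyj}, the statistic is expanded and the theorem is reduced to Lemmas C.1 and C.2 of Gao and Lafferty \cite{gl}. The first lemma bounds the variances of $\hat E$ and $\hat V$. For the second, one conditions on the latent variables, expands $\hat T$ in centered edge variables, bounds the lower order terms and applies the martingale central limit theorem to the remaining term. The hypotheses of that theorem are checked by adapting an argument in \cite{gl0}. We replace this whole chain by a direct proof, of about one page, based on the relation
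\begin{equation}\label{chen}
\EE[Xf(X)]\approx \EE X\cdot \EE f(X+1)
\end{equation}
for each of the three subgraph counts $X$.

In related work, \cite{jkl} also uses martingales, for statistics built from cycles and paths, and \cite{cccb} proves normal limits for general subgraph counts under a fixed bounded graphon by Stein's method. The closest work to ours concerns Poisson approximation. Equality in (\ref{chen}) characterizes the Poisson law and is the basis of Chen's method \cite{chen,agg,bhj}. Conditioning on one copy of a subgraph, discarding the copies that touch it, and counting these by their overlap are standard devices of that method. Coulson, Gaunt and Reinert \cite{cgr} use the same neighborhoods for block models and graphons. Turning a relation like (\ref{chen}) into a differential equation for the characteristic function is an idea of Tikhomirov \cite{tik}, which R\"ollin \cite{rollin} applied to triangles in the Erd\H{o}s--R\'enyi model.

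We claim none of these devices as new. Our observation is that, in the regime of \cite{lyj}, they combine so that the usual machinery of both methods can be dropped. The Poisson route would take our overlap count, solve the Stein equation, bound the increments of its solution, and then pass from the Poisson law to the normal law. The normal approximation in \cite{rollin}, which aims at error rates for all densities, requires further moment and covariance estimates involving more than two triangles. We need only the overlap count for pairs. The resulting proof has the following features:
\begin{itemize}
\item One inequality replaces both lemmas taken from \cite{gl}, and its proof treats the three subgraphs together.
\item The edge randomness and the latent randomness are not analyzed separately. There is no expansion of the counts, no martingale and no Stein equation.
\item Beyond elementary inequalities, the only tools are L\'evy's continuity theorem and Slutsky's lemma.
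\end{itemize}

Section \ref{ncc} defines the statistic and the model and states the theorem. Section \ref{app} draws two statistical consequences, and Section \ref{con} concludes. The proofs are in Appendix A. Appendix B treats a variant of the model in which link probabilities are capped at one.

\section{The normalized clustering coefficient}\label{ncc}

Let $G$ be a simple undirected graph on $\{1,\dots,N\}$ with adjacency matrix $A$. A triplet is a path with two edges, whether or not its ends are linked. The three frequencies are
$$\hat E=\binom N2^{-1}\sum_{i<j}A_{i,j},\qquad
\hat T=\binom N3^{-1}\sum_{i<j<k}A_{i,j}A_{j,k}A_{k,i},$$
$$\hat V=\frac13\binom N3^{-1}\sum_{i<j<k}\big(A_{i,j}A_{i,k}+A_{j,i}A_{j,k}+A_{k,i}A_{k,j}\big).$$
Each is a constant multiple of the corresponding subgraph count. When $G$ is random, we write $E$, $V$ and $T$ for their expectations and put
$$\hat\rho=\frac{\hat T\hat E^3}{\hat V^3},\qquad \rho=\frac{TE^3}{V^3}.$$
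Limits are taken as $N\to\infty$. We write $a\ll b$ if $a/b\to0$, and $a\asymp b$ if $a/b$ stays between two positive constants. Convergence in distribution is denoted by $\rightsquigarrow$.

\subsection{Under the Erd\H{o}s--R\'enyi model}

This model explains the sparsity condition used below. With link probability $p$, we have $\rho=1$, and the expected number of triangles is $\lambda=\binom N3p^3$. The expected number through a given node is $3\lambda/N$. Now
$$N^{-1}\ll p\ll N^{-2/3}\quad\Longleftrightarrow\quad 1\ll\lambda\ll N.$$
In this range there are many triangles, but a given one is unlikely to touch another. Conditioning on its presence should therefore do little more than raise the count by one. This is the meaning of (\ref{chen}), and Lemma \ref{key} makes it precise for the DCBM.

\subsection{Under the DCBM}

We use the DCBM of \cite{kn} in the form studied in \cite{gl,lyj}. The labels $z_1,\dots,z_N$ are independent with the uniform law $\pi$ on $\{1,\dots,K\}$. Independently of them, $\theta_1,\dots,\theta_N$ are independent copies of a variable $\theta\ge0$ with $\EE\theta^2=1$. Given all these variables, the $A_{i,j}$ with $i<j$ are independent and
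$$A_{i,j}\sim \mathrm{Bernoulli}(\theta_i\theta_jB_{z_i,z_j}),$$
where $B$ has diagonal entries $p$ and off-diagonal entries $q\le p$. As in \cite{lyj}, the definition presumes that these Bernoulli parameters are at most one; see Appendix B for the other case. The numbers $p$, $q$ and the law of $\theta$ may depend on $N$.

The following is Theorem 1 of \cite{lyj}.

\begin{theorem}\label{central}
Consider the DCBM with a fixed $K\ge2$. If $\EE\theta^4=O(1)$ and $N^{-1}\ll p\asymp q\ll N^{-2/3}$, then $\PP(\hat V>0)\to1$ and
$$\frac{\sqrt{\binom N3T}\,(\hat\rho-\rho)}{\rho}\rightsquigarrow N(0,1).$$
\end{theorem}

In \cite{lyj}, $\hat V>0$ is listed as an assumption. Since this event has probability tending to one, we may either condition on it or define $\hat\rho$ arbitrarily when it fails.

The proof, given in Appendix A, uses nothing about $K$, $\pi$ and $B$ except that the entries of $B$ lie in $[q,p]$. Hence it also covers any symmetric $B$ with this property, any label distribution $\pi$ and any $K\ge1$, even if they vary with $N$.

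\section{Applications}\label{app}

We record two consequences of Theorem \ref{central}.

\subsection{Inference on the in-out-ratio}

In terms of $r=p/q$, the formula for $\rho$ in \cite{lyj} reads
$$\rho=1+(K-1)\Big(\frac{r-1}{r+K-1}\Big)^3.$$
This is strictly increasing in $r$, so for known $K$ a confidence set for $\rho$ gives one for $r$. Let $X=\binom N3\hat T$ be the observed number of triangles. The proof of Theorem \ref{central} shows that $\hat T/T$ and $\hat\rho/\rho$ tend to one in probability. By Slutsky's lemma, the interval with endpoints
$$\hat\rho\,\big(1\pm\Phi^{-1}(1-\alpha/2)/\sqrt X\big)$$
contains $\rho$ with probability tending to $1-\alpha$. Here $\Phi$ is the standard normal distribution function.

\subsection{Networks clustering}

To decide whether two networks have the same in-out-ratio, \cite{lyj} rejects equality when
$$|\hat\rho_1-\hat\rho_2|>c\sqrt{d_1^{-3}+d_2^{-3}},$$
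where $d_1,d_2$ are the average degrees and $c=\Phi^{-1}(1-\alpha/2)K\sqrt6$. Their result on the power of this test \cite[Theorem 3]{lyj} now also has a self-contained proof.

\begin{theorem}\label{power}
Suppose that two networks, with sizes $N_1,N_2\to\infty$ and the same $K$, each satisfy the hypotheses of Theorem \ref{central}. Let $d=\min\{N_1p_1,N_2p_2\}$. If $|\rho_1-\rho_2|\gg d^{-3/2}$, then the test rejects with probability tending to one.
\end{theorem}

\section{Conclusion}\label{con}

We derived the normal limit of the normalized clustering coefficient from one inequality and two choices of test function. Each hypothesis has a visible role. The fourth moment is used because two overlapping triangles have maximum degree at most four. The lower bound on $p$ makes triangles numerous. The upper bound makes overlaps between them rare, and also makes the fluctuations of edges and triplets negligible.

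\section*{Appendix A}

\subsection*{Proof of Theorem 1}

Take $N$ large enough that $1/N\le p\le1$. Implied constants depend only on the bounds for $\EE\theta^4$ and $p/q$.

For $k=1,\dots,4$ we have $(\EE\theta)^k\le\EE\theta^k\le1+\EE\theta^4$. Also $\EE\theta\cdot\EE\theta^3\ge(\EE\theta^2)^2=1$ by the Cauchy--Schwarz inequality. Hence all four moments are $\asymp1$. Let $F$ be a graph on at most five of the nodes, with $m(F)$ edges. Its degrees are at most four, so
\begin{equation}\label{prob}
\PP(F\subset G)=\EE\prod_{\{i,j\}\in F}\theta_i\theta_jB_{z_i,z_j}
\asymp p^{m(F)}\prod_i\EE\theta^{\deg_F(i)}\asymp p^{m(F)}.
\end{equation}

\begin{lemma}\label{key}
Let $X$ be the number of edges, the number of triplets or the number of triangles in $G$, and let $\lambda=\EE X$. If $f:\mathbb R\to\mathbb C$ has Lipschitz constant $L$, then
$$\big|\EE[Xf(X)]-\lambda\,\EE f(X+1)\big|=O(L\lambda^2/N).$$
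\end{lemma}

\noindent\textit{Proof.}
Say that the subgraph being counted has $v$ nodes and $m$ edges, so $\lambda\asymp N^vp^m$ by (\ref{prob}). Fix one copy $H$ of it in the complete graph on $\{1,\dots,N\}$, and write $\EE_H$ for expectation given $H\subset G$. Let $Y$ count the copies in $G$ that share no node with $H$.

Writing $X$ as a sum of indicators and using the symmetry of the nodes, we get $\EE[Xf(X)]=\lambda\,\EE_Hf(X)$. The subgraphs of $G$ induced on disjoint sets of nodes are independent, so $\EE_Hf(Y+1)=\EE f(Y+1)$. Moreover $X\ge Y$ always, and $X\ge Y+1$ when $H\subset G$. Therefore
\begin{align*}
\big|\EE[Xf(X)]-\lambda\,\EE f(X+1)\big|
&=\lambda\,\big|\EE_H[f(X)-f(Y+1)]-\EE[f(X+1)-f(Y+1)]\big|\\
&\le\lambda L\,\big\{\EE_H(X-Y-1)+\EE(X-Y)\big\}.
\end{align*}
It remains to show that both expectations in braces are $O(N^{v-1}p^m)=O(\lambda/N)$.

For the second, this holds because $O(N^{v-1})$ copies meet $H$. For the first, consider a copy $H'\ne H$ that shares exactly $s\ge1$ nodes with $H$. There are $O(N^{v-s})$ such copies. The common edges contain no cycle, since otherwise $H$ and $H'$ would be the same triangle. Hence there are at most $s-1$ common edges. Applying (\ref{prob}) to $H\cup H'$ and to $H$ gives $\PP(H'\subset G\mid H\subset G)=O(p^{m-s+1})$. Since $Np\ge1$,
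$$\EE_H(X-Y-1)=O\Big(\sum_{s=1}^vN^{v-s}p^{m-s+1}\Big)=O(N^{v-1}p^m).\eqno\square$$

\medskip
\noindent\textit{Proof of Theorem 1.}
First take $f(x)=x$ in Lemma \ref{key}. This gives $\mathrm{Var}(X/\lambda)=1/\lambda+O(1/N)$. For edges $\lambda\asymp N(Np)$, and for triplets $\lambda\asymp N(Np)^2$, so in both cases this variance is $O(1/N)$. By Chebyshev's inequality, $\hat E/E$ and $\hat V/V$ are $1+O_{\PP}(N^{-1/2})$. Thus $\PP(\hat V>0)\to1$ and
\begin{equation}\label{U}
U:=\frac{(\hat E/E)^3}{(\hat V/V)^3}=1+O_{\PP}(N^{-1/2}).
\end{equation}

Next let $X$ count triangles. Then $\lambda=\binom N3T\asymp(Np)^3$, so $1\ll\lambda\ll N$. Put $W=(X-\lambda)/\sqrt\lambda$ and $\varphi(t)=\EE e^{\ii tW}$, which is smooth because $X$ takes finitely many values. Apply Lemma \ref{key} to $f(x)=e^{\ii t(x-\lambda)/\sqrt\lambda}$. Here $L=|t|/\sqrt\lambda$ and $f(x+1)=e^{\ii t/\sqrt\lambda}f(x)$, so
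\begin{align*}
\varphi'(t)=\frac{\ii}{\sqrt\lambda}\,\EE[(X-\lambda)f(X)]
&=\ii\sqrt\lambda\,\big(e^{\ii t/\sqrt\lambda}-1\big)\varphi(t)+O\Big(\frac{|t|\lambda}N\Big)\\
&=-t\varphi(t)+O\Big(\frac{t^2}{\sqrt\lambda}+\frac{|t|\lambda}N\Big).
\end{align*}
The last step uses $|e^{\ii u}-1-\ii u|\le u^2/2$ and $|\varphi|\le1$. The error tends to zero uniformly for bounded $t$. Hence, for each fixed $t$,
$$e^{t^2/2}\varphi(t)-1=\int_0^te^{u^2/2}\big(\varphi'(u)+u\varphi(u)\big)\,du\to0,$$
and $W\rightsquigarrow N(0,1)$ by L\'evy's continuity theorem.

Finally, $\hat\rho/\rho=(X/\lambda)U$, so
$$\frac{\sqrt\lambda\,(\hat\rho-\rho)}{\rho}=WU+\sqrt\lambda\,(U-1).$$
By (\ref{U}), $U\to1$ in probability and the last term is $O_{\PP}(\sqrt{\lambda/N})=o_{\PP}(1)$. Slutsky's lemma completes the proof. \hfill$\square$

\subsection*{Proof of Theorem 2}

By (\ref{prob}), $\rho_j\asymp1$ and $\binom{N_j}3T_j\asymp(N_jp_j)^3$ for $j=1,2$. Theorem \ref{central} therefore gives
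$$\hat\rho_1-\hat\rho_2=\rho_1-\rho_2+O_{\PP}(d^{-3/2}).$$
Also $d_j=(N_j-1)\hat E_j=(1+o_{\PP}(1))N_jE_j$ with $E_j\asymp p_j$, so the threshold of the test is $O_{\PP}(d^{-3/2})$. Both the error and the threshold are thus $o_{\PP}(|\rho_1-\rho_2|)$, and the claim follows. \hfill$\square$

\section*{Appendix B}

\subsection*{Capped link probabilities}

If $\theta$ is unbounded, for instance with a power law tail, the model can be defined with link probabilities $\min\{1,\theta_i\theta_jB_{z_i,z_j}\}$. Theorem \ref{central} holds for this model under the same hypotheses.

Indeed, capping preserves symmetry, independence on disjoint sets of nodes, and the upper bound in (\ref{prob}). The lower bound was used only when $F$ is an edge, a triplet or a triangle. For such $F$, the inequality $\mathbf 1\{p\theta_i\theta_j>1\}\le p^2\theta_i^2\theta_j^2$ shows that capping lowers the expectation in (\ref{prob}) by at most
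$$p^{m(F)+2}\sum_{\{i,j\}\in F}\EE\Big[\theta_i^2\theta_j^2\prod_k\theta_k^{\deg_F(k)}\Big]=O(p^{m(F)+2}),$$
since no exponent exceeds four. So the lower bound persists, and Appendix A applies. Moreover, capping changes $E$, $V$, $T$ and $\rho$ by factors $1+O(p^2)$. Since $(Np)^{3/2}p^2\to0$, the uncapped values of $\rho$ and $T$ may also be used in the theorem.

\end{document}
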